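# Model Size Is Not a Shield: With a Shared Initialization, One Untrained Logit Leaks $n$ Private Records in $\tilde O(n)$ Arbitrary Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A student that shares a private teacher's initialization can pick up memorized records from untrained logits evaluated on noise. The existing account of this leak suggests three limits: the number of answers must approach the number of parameters, the queries must be well-spread noise, and a large secret offset of the initialization closes the channel. We prove that a better attacker escapes all three. Our networks consist of an arbitrary backbone followed by a wide, Gaussian-initialized ReLU layer. After lazy training on $n$ examples for bounded time, $\tilde O(n)$ values of one untrained logit reveal the membership and label of every influential record, whatever the model's size. The queries can be any inputs with separated features, even ones that the provider chooses. For a language model, the attack reads out the fine-tuning text in polynomial time. For noise queries and incoherent records, the budget is optimal up to a constant, and a partial offset protects no better than logit noise, again up to a constant. With a frozen binary head, a width-independent polynomial budget suffices under feature learning.

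**Keywords:** Subliminal learning; membership inference; training-data extraction; query complexity; model privacy.

## 1 Introduction

Outputs that were never trained can transmit a teacher's abilities to a student with the same initialization [7]. Agarwal [1] showed that they also transmit memorized records and backdoors. His explanation is that distillation transports the teacher's parameter displacement. With $N$ queries, $m$ outputs and $p$ parameters, his students capture a fraction of about $Nm/p$ of that displacement, and their membership signal rises sharply as $Nm$ approaches $p$. Poorly diversified queries, large secret offsets and teacher drift all weaken the attack. He leaves data reconstruction through this channel open.

These observations describe one attack. A provider needs to know about all attacks: *how many answers, to which questions, expose the training set?*

**Findings.** The budget is set by the size of the private data.

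1. *About $n$ answers expose $n$ records, and almost any questions will do.* A linear decoder recovers the total gradient coefficient of each candidate record from $\tilde O(n)$ values of one untrained logit. The budget contains neither the width nor the input dimension (Theorem 1).
2. *Text can be extracted verbatim.* For next-token training, a polynomial-time search reconstructs the documents from polylogarithmically many answers per training token. It crosses any bounded run of tokens that the model could already predict (Corollary 1).
3. *The budget is optimal.* With noise queries, identifying $n$ records in an incoherent universe $\mathcal X$ takes $\Theta(n\log|\mathcal X|)$ noisy answers (Theorem 2 and Proposition 2).
4. *The leak survives feature learning.* With a frozen binary head, the hidden layer may move far and the backbone features by a constant. The budget is then polynomial and still independent of the width (Theorem 3).

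**Theory.** A step on a record $x$ changes a hidden unit only if the unit is active on $x$. The change reaches the answer to $z$ only if the unit is also active on $z$. As a function of the unit's random weights, this contribution is the indicator of a wedge. The wedge's corner gives it a polynomially large Fourier coefficient at a frequency where every other record's wedge has an exponentially small one. Different queries use different frequencies, so a single random head acts as a new random measurement for each query. The attacker never has to estimate the parameters.

**Defenses.** Within this model, filtering unusual queries fails, and a safe query cap must be tied to the data. An offset that retains any fixed correlation with the public initialization leaves the channel open.

**Contributions.** (i) We give the decoder and analyze it for nonlinear networks of polynomial width. (ii) We derive an efficient extraction attack. (iii) We prove a matching lower bound. (iv) We extend the analysis to secret offsets and feature learning.

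## 2 Related Work

**Subliminal learning.** Cloud et al. [7] analyze one gradient step. Later work studies compatible heads [3], a rank bottleneck set by the number of auxiliary outputs [16], the data needed to recover a steering vector [5], and the transfer of capabilities and backdoors [10]. Like [1], these papers study what a trained student acquires. We determine what the answers reveal about individual records. For that question, a single output is no bottleneck.

**Reconstruction and membership inference.** Students trained on natural data retain their teachers' membership signal [14]. Most reconstruction results use the trained weights [12, 13, 17, 21] or a gradient [19, 23]. Barzilai et al. [2] reconstruct data from a kernel method's own predictions. Feng and Tramèr [11] obtain black-box attacks by tampering with the base model. Our adversary faces an honest initialization and only observes one untrained output. The conclusion is closest in spirit to the theorem of Dinur and Nissim [9] that nearly linearly many noisy subset sums reveal a database.

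**Techniques.** Correlating with Hermite or Fourier functions of Gaussian variables is an established way to learn networks [15] and invert gradients [23]. Our test functions are random Fourier features [20]. We differentiate a bivariate normal probability in the manner of Owen [18]. Extending text one token at a time also appears in [4, 19]. The new ingredient is one test function per query–record pair, which both isolates the record and decorrelates the queries.

## 3 Problem Setting and Threat Model

**Parties.** A *provider* trains a network on $n$ private examples, whose distinct inputs form a set $D$. It answers $N$ distinct queries $z_1,\dots,z_N$ with $g(z_q;\theta_T)+e_q$. Here $g$ is one auxiliary logit that plays no part in training, and $e_q$ is an optional perturbation. An *adversary* sees the queries and the answers.

**Adversary knowledge.** The adversary knows the public initialization and the numerical parameters introduced below. It need not choose the queries, and it need not know any other record in order to test one.

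**Attack.** The adversary scores the elements of a finite candidate set $\mathcal X$, which may be one suspected record or a whole universe. The queries lie outside $D\cup\mathcal X$.

**Metrics.** The target is the total coefficient $\alpha(x)$ with which each candidate entered the gradient updates. It vanishes for non-members and reveals the label of a member.

## 4 Theory: Every Answer Is a New Measurement of the Training Set

### 4.1 Setting

The *backbone* $\phi$ is any map from inputs to the unit sphere of $\mathbb R^r$, such as a pre-trained CNN or transformer that ends in a normalization. Append a bias coordinate to get the unit vector $u(x)=(\phi(x),1)/\sqrt2$. With $\sigma$ the ReLU, the $c$ class logits and the auxiliary logit are

$$f(x)=\frac1{\lambda d}\sum_{j=1}^d a_j\,\sigma(w_j\cdot u(x))\in\mathbb R^c,\qquad g(x)=\frac1{\sqrt d}\sum_{j=1}^d b_j\,\sigma(w_j\cdot u(x)).\tag{1}$$

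The scale $\lambda\in(0,1]$ controls laziness [6]. The choice $\lambda=d^{-1/2}$ is the tangent-kernel scaling, and $\lambda=1$ is the mean-field scaling. We write $W$ for the matrix with rows $w_j$.

The initial values $(w_j,a_j,b_j)$ are independent standard Gaussians. They are independent of the initial backbone $\phi_0$, of $D$ and $\mathcal X$, and of the queries. The adversary knows $\phi_0$ and a public Gaussian copy $(w'_j,a'_j,b'_j)$ that has correlation $\rho\in(0,1]$ with them in each coordinate. A shared initialization has $\rho=1$. The secret offsets of [1] have $\rho<1$.

Training takes $T$ steps of the form

$$\begin{aligned}w_j(t+1)&=w_j(t)+\lambda\sum_{x\in D}\langle a_j(t),\alpha_t(x)\rangle\,\mathbb 1\{w_j(t)\cdot u_t(x)>0\}\,u_t(x),\\ a_j(t+1)&=a_j(t)+\lambda\sum_{x\in D}\alpha_t(x)\,\sigma(w_j(t)\cdot u_t(x)).\end{aligned}\tag{2}$$

The class head may instead be frozen. SGD on a batch loss $\mathcal L$ with step $\lambda^2d\,\eta_t$ is the case $\alpha_t(x)=-\eta_t\,\partial\mathcal L/\partial f(x)$. We allow arbitrary coefficients $\alpha_t$, backbones $\phi_t$ and perturbations $e_q$. We require only that $(b,b')$ be independent of these and of the other initial weights, taken jointly. Put

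$$\alpha(x)=\sum_t\alpha_t(x)\quad(x\in D),\qquad \alpha(x)=0\quad(x\notin D).$$

**Assumption 1 (Size of the run).** *For given numbers $A,R\ge1$ and $s\ge0$,*

$$\sum_{t,x}\|\alpha_t(x)\|\le A,\qquad \frac{\|W(T)-W(0)\|_F}{\sqrt d}\le\lambda R,\qquad \frac1N\sum_q e_q^2\le\lambda^2s^2,$$

*and $\|\phi_t-\phi_0\|\le\lambda R$ on every record and query, at all times.*

**Assumption 2 (Separation).** *For some $\varepsilon\in(0,1]$, any two distinct inputs $x,x'$ among the records, candidates and queries satisfy $\|\phi_0(x)\pm\phi_0(x')\|\ge\varepsilon$.*

Ordinary training has $R^2=O(n)$. To see this, let the features be 1-Lipschitz in the backbone parameters $\vartheta$. Run gradient descent with steps $\eta_t$ on a nonnegative summed loss, in the coordinates $\tilde\theta=(W/(\lambda\sqrt d),\,a/(\lambda\sqrt d),\,\vartheta/\lambda)$. This gives (2). If each step achieves half of its first-order decrease, Cauchy–Schwarz yields

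$$\max_t\|\tilde\theta_t-\tilde\theta_0\|^2\le\Big(\sum_t\eta_t\Big)\sum_t\frac{\|\tilde\theta_{t+1}-\tilde\theta_t\|^2}{\eta_t}\le2\mathcal L(\theta_0)\sum_t\eta_t .$$

Bounded training time $\sum_t\eta_t$ and bounded initial loss per example therefore give $R^2=O(n)$. For cross-entropy they also give $A=O(n)$.

Under cross-entropy, a record with a single label $y$ has $\alpha_y(x)=\sum\eta_t(1-\Pr_t(y\mid x))$, summed over its visits, and its other coordinates are negative. If its label has probability at most $1/2$ for one unit of training time, then $\alpha_y(x)\ge1/2$.

**Conventions.** The letters $C,c_0,c_1$ denote positive absolute constants, and $\tau\in(0,1]$ is the target accuracy. Write

$$\ell=\log(2c|\mathcal X|),\qquad B=\begin{cases}R+s,&\rho=1,\\ R+s+1/\lambda,&\rho<1.\end{cases}$$

We call $\lambda$ *small* if $1/\lambda$ exceeds a fixed polynomial in $A,R,r,c,1/\varepsilon,1/\tau,\log N$. We call $d$ *large* if it exceeds a fixed polynomial in these quantities and $B,N,\ell$. For $\rho=1$, the tangent-kernel scaling meets both conditions at polynomial width.

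"With probability $0.99$" means that the probability of the run obeying the stated bounds while the conclusion fails is at most $0.01$. Finally, $Y_q$ denotes the $q$-th answer minus $g(z_q;\theta_0)$ if $\rho=1$, and the answer itself if $\rho<1$.

### 4.2 Decoding from arbitrary queries

**Theorem 1 (The budget is set by the data).** *Let $\rho=1$, let Assumptions 1 and 2 hold, and let $\lambda$ be small and $d$ large. Suppose*

$$N\ \ge\ C\varepsilon^{-12}\,\frac{(R+s)^2}{\tau^2}\,\log(2c|\mathcal X|)\,\log^2\frac{2NA}{\varepsilon\tau}.\tag{3}$$

*Then with probability $0.99$ the estimator*

$$\hat\alpha_y(x)=\frac{\sqrt{\pi/2}}{\lambda N}\sum_{q=1}^N\frac{Y_q}{\gamma_{q,x}}\cdot\frac1{\sqrt d}\sum_{j=1}^d b_j\operatorname{sign}(a_{j,y})\cos\!\big(\omega\,w_j\cdot(u_0(z_q)+u_0(x))\big)\tag{4}$$

*satisfies $\|\hat\alpha(x)-\alpha(x)\|_\infty\le\tau$ for all $x\in\mathcal X$ simultaneously. The frequency $\omega$ and the normalizers $\gamma_{q,x}$ are explicit functions of public information, given in §4.4.*

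Under cross-entropy, thresholding at $\tau$ accuses no non-member. It also returns the label of every singly labeled record with $\alpha_y(x)>2\tau$. For fixed $\varepsilon,\tau$ and $R^2,s^2=O(n)$, the budget is $\tilde O(n\log(2c|\mathcal X|))$. The ratio $N/p$ can be arbitrarily small. We prove the theorem in §4.3 and §4.4, after drawing its main consequence.

Scoring a whole universe of texts would take exponential time. Next-token training removes this obstacle, because every prefix of a training input is itself a training input. Let $D$ be the set of proper prefixes of the private documents, over a vocabulary of size $c\ge2$. Each document closes with an end token, so its longest proper prefix is its full text. Call a prefix *loud* if $\|\alpha(x)\|_\infty>2\tau$, and *quiet* otherwise. Under cross-entropy, a prefix is quiet only when the model's prediction errors there sum to nearly zero.

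**Corollary 1 (Verbatim extraction).** *Fix $h\ge1$, and let $\mathcal X$ consist of the elements of $D$ extended by at most $h$ tokens. Under the hypotheses of Theorem 1, a polynomial-time algorithm that is given neither $D$ nor $\mathcal X$ achieves the following with probability $0.99$. It outputs only prefixes of private documents. It outputs every loud prefix whose own nonempty prefixes contain no run of $h$ consecutive quiet ones.*

*Proof.* Accept the empty string. Whenever a string is accepted, evaluate (4) on its extensions by at most $h$ tokens, and accept those with $\|\hat\alpha\|_\infty>\tau$. On the event of Theorem 1, induction shows that every tested string lies in $\mathcal X$ and every accepted string lies in $D$. Every loud prefix that is tested is accepted. Along the stated prefix, successive loud prefixes are at most $h$ tokens apart, counting from the empty string, so all of them are tested. At most $|\mathcal X|\le2nc^h$ strings are scored. ∎

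Here $n$ counts training tokens and $\ell=O(\log n+h\log c)$. The same $\tilde O(n)$ answers serve the entire search, and none of the prompts need resemble the private text.

### 4.3 What a correlation attack measures

We use two standard tools; see [22] for background.

- *Hanson–Wright inequality.* For a standard Gaussian vector $b$ and a fixed matrix $M$, with probability at least $1-2e^{-t}$ we have $|b^\top Mb-\operatorname{tr}M|\le C(\|M\|_F\sqrt t+\|M\|_{\rm op}t)$.
- *VC inequality.* Let $|F|\le1$ and let $E$ range over a class of VC dimension $k$. With probability at least $1-2e^{-t}$, every average of $F\mathbb 1_E$ over $d$ independent samples is within $C\sqrt{(k\log d+t)/d}$ of its mean.

The following variant of the first tool keeps the budget linear in $\log|\mathcal X|$.

**Lemma 1.** *For $t\ge1$, with probability at least $1-3e^{-t}$,*
$$|b^\top Mb-\operatorname{tr}M|\le C\sqrt t\,(\|Mb\|+\|M\|_F).$$

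*Proof.* Let $\Pi$ project onto the top $k=\lceil t\rceil$ left singular vectors of $M$, or onto the whole space if there are fewer. Then $|b^\top\Pi Mb|\le\|\Pi b\|\|Mb\|$, and $\|\Pi b\|\le\sqrt k+\sqrt{2t}$ with probability at least $1-e^{-t}$. Also $|\operatorname{tr}\Pi M|\le\sqrt k\|M\|_F$. The remainder $(I-\Pi)M$ has operator norm at most $\|M\|_F/\sqrt k$. Apply Hanson–Wright to it. ∎

Fix weights $\beta_{q,x}\in[-1,1]$ and test functions $\psi_{q,x}:\mathbb R^{r+1}\to\mathbb R$. For a standard Gaussian argument and a constant $k_0$, assume

$$\mathbb E\psi_{q,x}^2\le1,\qquad|\mathbb E\psi_{q,x}\psi_{q',x}|\le\frac1N\ \ (q\ne q'),\qquad|\psi_{q,x}(w)|\le k_0(1+\|w\|)^{k_0}.\tag{5}$$

Given $\zeta\in(0,1]$, we consider two regimes, each with its own *selector* $\pi_y$.

- **(L)** We have $\lambda\le1/\mathrm{poly}(A,r,c,1/\rho,1/\zeta)$, and $\pi_y(a)=\operatorname{sign}(a_y)$.
- **(F)** We have $c=\rho=1$, a frozen head and any $\lambda\le1$. With $\kappa=c_0\zeta^2/A^3$, the selector is $\pi_1(a)=\operatorname{sign}(a)\mathbb 1\{|a|\le\kappa\}/\Pr(|a|\le\kappa)^{1/2}$.

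In both regimes $\mathbb E\pi_y=0$ and $\mathbb E\pi_y^2=1$. Moreover, $\mathbb E[\pi_y(a')a]$ is $v$ times the $y$-th basis vector. In (L), $v=\rho\sqrt{2/\pi}$. In (F), $v\ge\frac\kappa4\mathbb E|\pi_1|\ge c_1\kappa^{3/2}$.

Define the score, the response of a test function to a wedge, and the ideal score by

$$S_y(x)=\frac1{\lambda\rho vN}\sum_q\beta_{q,x}Y_q\cdot\frac1{\sqrt d}\sum_jb'_j\,\pi_y(a'_j)\,\psi_{q,x}(w'_j),$$

$$\Psi_{q,x}(u,u')=\langle u,u'\rangle\ \mathbb E\big[\psi_{q,x}(w')\,\mathbb 1\{w\cdot u>0,\ w\cdot u'>0\}\big],$$

$$\bar S(x)=\frac1N\sum_q\beta_{q,x}\sum_t\sum_{x'\in D}\Psi_{q,x}\big(u_T(z_q),u_t(x')\big)\,\alpha_t(x').$$

**Proposition 1 (Read-out).** *Suppose that Assumption 1, (5), and either (L) or (F) hold. Let $d\ge\mathrm{poly}(A,B,r,c,N,\ell,1/\rho,1/\zeta)$, where the polynomial depends on $k_0$. Then with probability $0.99$, for all $x\in\mathcal X$,*

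$$\|S(x)-\bar S(x)\|_\infty\le\zeta+\frac{CB}{\rho v}\sqrt{\frac\ell N}.$$

*Proof.* We drop the indices of $\pi$ and $\psi$ where possible, and write $\hat{\mathbb E}$ for the average over the $d$ units.

*Step 1: the selected units move little.* In (L), put $\bar a_j=2(\|w_j\|+\|a_j\|)$. By (2), step $t$ multiplies $\max(\|w_j(t)\|,\|a_j(t)\|)$ by at most $1+\lambda\sum_x\|\alpha_t(x)\|$. Since $\lambda A\le1/2$, this maximum stays below $\bar a_j$. In (F), only units with $|a_j|\le\kappa$ enter the score, and we put $\bar a_j=\kappa$. In both regimes, every unit that enters the score satisfies

$$\|a_j(t)\|\le\bar a_j,\qquad\|w_j(t)-w_j\|\le\lambda A\bar a_j.$$

Its head moves by at most $\lambda A\bar a_j$ in (L), and not at all in (F). Its activation indicator on a unit vector $u$ can therefore change only if $E_j(u):=\mathbb 1\{|w_j\cdot u|\le\lambda A\bar a_j\}$ equals one.

*Step 2: a uniform law of large numbers.* Consider the functions $F\mathbb 1_E$ of one unit. Here $F$ is $\pi^2\psi_{q,x}\psi_{q',x}$, or $|\pi\psi|\bar a$, or a coordinate of $\pi\psi w$ or $\pi\psi a$. The set $E$ is an intersection of at most two half-spaces in the vector $(w,\bar a)$. There are $\mathrm{poly}(N,r,c)|\mathcal X|$ choices of $F$, and the sets have VC dimension $O(r)$.

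Truncate each unit's Gaussian variables at norm $C\sqrt{r+c+\log d}$. With probability at least $1-1/d$ this affects no unit. By Cauchy–Schwarz, it changes each mean by at most a polynomial divided by $d$. The truncated functions are polynomially bounded, so the VC inequality and a union bound apply. Hence, with probability $0.999$,

$$|\hat{\mathbb E}[F\mathbb 1_E]-\mathbb E[F\mathbb 1_E]|\le\iota\quad\text{for all }F\text{ and }E.$$

The hypothesis on $d$ lets us take $\iota$ to be any inverse polynomial in the listed parameters. We also include $\|W(0)\|_{\rm op}\le2\sqrt d$ in this event. Uniformity over $E$ is what allows the backbone to depend on $W(0)$ during training.

*Step 3: the signal.* Fix $q,x,y$ and put $u=u_T(z_q)$. Let $u^\circ=u_0(z_q)$ if $\rho=1$, and $u^\circ=0$ otherwise. In both cases $\|u-u^\circ\|\le\lambda B$. Define $H_q,V_q\in\mathbb R^d$ by

$$H_{q,j}=\frac{\sigma(w_j(T)\cdot u)-\sigma(w_j\cdot u^\circ)}{\sqrt d},\qquad V_{q,j}=\frac{\pi(a'_j)\psi(w'_j)}{\sqrt d}.$$

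Then $Y_q=\langle b,H_q\rangle+e_q$ and $\|H_q\|\le3\lambda B$. We claim that

$$\Big|\langle V_q,H_q\rangle-\lambda v\sum_{t,x'}\Psi_{q,x}(u,u_t(x'))\,\alpha_{t,y}(x')\Big|\le\lambda v\zeta.\tag{6}$$

Add and subtract $\sigma(w_j\cdot u)$ in $H_{q,j}$. One resulting part of $\langle V_q,H_q\rangle$ is

$$\hat{\mathbb E}\big[\pi\psi\,(\sigma(w\cdot u)-\sigma(w\cdot u^\circ))\big]=\int_0^1\hat{\mathbb E}\big[\pi\psi\,w\,\mathbb 1\{w\cdot(u^\circ+t(u-u^\circ))>0\}\big]\cdot(u-u^\circ)\,dt.$$

The corresponding population means vanish, because $\pi(a')$ is centered and independent of $(w,w')$. This part is therefore at most $\sqrt{r+1}\,\iota\lambda B$ in absolute value.

For the other part, (2) and Step 1 show that $\sigma(w_j(T)\cdot u)-\sigma(w_j\cdot u)$ equals

$$\lambda\sum_{t,x'}\langle a_j,\alpha_t(x')\rangle\,\langle u,u_t(x')\rangle\,\mathbb 1\{w_j\cdot u>0,\ w_j\cdot u_t(x')>0\}$$

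up to an error of at most

$$\lambda A\bar a_jE_j(u)+\lambda\bar a_j\sum_{t,x'}\|\alpha_t(x')\|E_j(u_t(x'))+\lambda^2A^2\bar a_j.$$

The last term is absent in (F). Multiply by $\pi\psi$ and average. By Step 2, the main term gives the sum in (6) to within $\lambda A\sqrt c\,\iota$. Up to $3\lambda A\iota$, the error contributes at most

$$2\lambda A\sup_{\|u'\|=1}\mathbb E\big[|\pi\psi|\,\bar a\,E(u')\big]+\lambda^2A^2\,\mathbb E\big[|\pi\psi|\,\bar a\big],\tag{7}$$

again without the last term in (F).

In (L), we have

$$\mathbb E E(u')\le\Pr\big(|w\cdot u'|\le\sqrt{\lambda A}\big)+\Pr\big(\bar a>(\lambda A)^{-1/2}\big)\le C(r+c)\sqrt{\lambda A}.$$

Hölder's inequality with exponents $2,4,4$ then bounds (7) by $C\lambda A(r+c)(\lambda A)^{1/8}$.

In (F), independence of $a$ and $w$ and Cauchy–Schwarz bound (7) by

$$2\lambda A\,\kappa\,\mathbb E|\pi|\sqrt{A\kappa}\le8\sqrt{c_0}\,\lambda v\zeta.$$

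In either regime, (7) is at most $\lambda v\zeta/2$, by the choice of $\lambda$ or of $c_0$. Taking $\iota$ small proves (6).

*Step 4: the fluctuations.* Condition on everything except $(b,b')$. Let $V$ and $H$ have columns $V_q$ and $H_q$, and put $M=V\operatorname{diag}(\beta)H^\top$. By (5) and Step 2, $\|V\|_{\rm op}^2\le2+N\iota\le3$.

Write $b'=\rho b+\sqrt{1-\rho^2}\,b''$, with $b''$ standard Gaussian and independent of $b$. Then

$$\lambda\rho vN\,S_y(x)=\rho\,b^\top Mb+\sqrt{1-\rho^2}\;b''^\top Mb+b'^\top V\operatorname{diag}(\beta)e.\tag{8}$$

We have $\|M\|_F\le\sqrt3\|H\|_F\le C\lambda B\sqrt N$ and $\|Mb\|\le\sqrt3\|H^\top b\|$. By Markov's inequality, $\|H^\top b\|\le C\lambda B\sqrt N$ with probability $0.999$. This event does not depend on $x$ or $y$.

Apply Lemma 1 with $t=C\ell$ to the first term of (8). Given $b$, the second term is a centered Gaussian with standard deviation at most $\|Mb\|$. The third is a centered Gaussian with standard deviation at most $\lambda s\sqrt{3N}$. A union bound over the $c|\mathcal X|$ pairs $(x,y)$ shows that (8) is always within $C\lambda B\sqrt{N\ell}$ of

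$$\rho\operatorname{tr}M=\rho\sum_q\beta_{q,x}\langle V_q,H_q\rangle.$$

Combine this with (6). ∎

### 4.4 Isolating one record

Let $\rho=1$ and take

$$\psi_{q,x}(w)=\cos\big(\omega\,w\cdot(u_0(z_q)+u_0(x))\big).\tag{9}$$

The next lemma allows the features to move, which we will need in §5.3.

**Lemma 2 (Only the matching wedge responds).** *Let Assumption 2 hold, with $\omega\ge C/\varepsilon$ and $0\le\delta\le\varepsilon^2/100$. Let $x\in\mathcal X$ and $x'\in D\cup\mathcal X$. Let $\varphi,\varphi'$ be unit vectors within $\delta$ of $\phi_0(z_q),\phi_0(x')$, and put $u=(\varphi,1)/\sqrt2$ and $u'=(\varphi',1)/\sqrt2$. Then:*

*(a) if $x'=x$, then $\Psi_{q,x}(u,u')\le-c_1\varepsilon^2\omega^{-2}e^{-\omega^2\delta^2}$;*

*(b) if $x'\neq x$, then $|\Psi_{q,x}(u,u')|\le e^{-\omega^2\varepsilon^4/50}$;*

*(c) if $q'\ne q$, then $|\mathbb E\psi_{q,x}\psi_{q',x}|\le e^{-\omega^2\varepsilon^4/50}$.*

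*Proof.* Let $\chi(w)=\mathbb 1\{w\cdot u>0,\ w\cdot u'>0\}$. Split $\xi=\omega(u_0(z_q)+u_0(x))$ into $\xi_\parallel\in\operatorname{span}(u,u')$ and an orthogonal part $\xi_\perp$. By independence,

$$\mathbb E[\chi\cos(w\cdot\xi)]=e^{-\|\xi_\perp\|^2/2}\,\mathbb E[\chi\cos(w\cdot\xi_\parallel)].\tag{10}$$

(a) Put $\nu=\langle u,u'\rangle=\|\varphi+\varphi'\|^2/4$. Separation gives $\varepsilon^2/5\le\nu\le1-\varepsilon^2/5$. Since $\|\xi-\omega(u+u')\|\le\sqrt2\,\omega\delta$, the first factor in (10) is at least $e^{-\omega^2\delta^2}$. For the same reason, $\xi_\parallel=\omega_1u+\omega_2u'$ with

$$|\omega_i-\omega|\le\sqrt2\,\omega\delta/\sqrt{1-\nu}\le\omega/2.$$

Set $Q=\|\xi_\parallel\|^2$, $m_1=\omega_1+\nu\omega_2$ and $k_1=\omega_2\sqrt{1-\nu^2}$. Define $m_2,k_2$ by exchanging the indices. All four numbers are positive, and $m_i^2+k_i^2=Q$. The function

$$P(t)=\mathbb E\chi(w+t\xi_\parallel)=\mathbb E\big[\chi(w)\,e^{t\,w\cdot\xi_\parallel-t^2Q/2}\big]$$

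extends to an entire function. For real $t$ it equals $\Pr(w\cdot u>-tm_1,\ w\cdot u'>-tm_2)$. With $\Phi$ the normal distribution function, differentiation gives

$$P'(t)=\sum_{i=1,2}m_i\,\Phi'(tm_i)\,\Phi(tk_i).$$

The odd part of $P'$ is $\sum_i\frac{m_ik_i}{2\pi}\,t\int_0^1e^{-t^2(m_i^2+y^2k_i^2)/2}\,dy$. Integrating it gives the even part of $P$. Evaluating that at $t=\sqrt{-1}$ yields

$$\mathbb E[\chi\cos(w\cdot\xi_\parallel)]=e^{-Q/2}\Bigg(P(0)-\sum_{i=1,2}\frac{m_ik_i}{2\pi}\int_0^1\frac{e^{(m_i^2+y^2k_i^2)/2}-1}{m_i^2+y^2k_i^2}\,dy\Bigg).\tag{11}$$

Both summands are positive, so dropping the second gives an upper bound. In the first, use $Q-2(1-y)k_1^2\le m_1^2+y^2k_1^2\le Q$. Since $m_1k_1\le Q/2$ and $P(0)\le1/2$, the value of (11) is at most

$$e^{-Q/2}-\frac{m_1(1-e^{-k_1^2})}{2\pi Qk_1}.$$

Here $m_1\ge\omega/2$, $\ \omega\varepsilon/5\le k_1\le3\omega/2$ and $\omega^2/2\le Q\le9\omega^2$. For $\omega\ge C/\varepsilon$, the bound is below a negative constant times $\omega^{-2}$. Multiplying by $\nu\ge\varepsilon^2/5$ proves (a).

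(b) The points $\varphi,\varphi',\phi_0(x)$ are at mutual distance at least $0.98\varepsilon$, and they lie on a circle of radius at most one. A triangle's altitude is the product of its two adjacent sides divided by the circumdiameter. The altitude from $\phi_0(x)$ is therefore at least $0.48\varepsilon^2$.

Let $o$ be the unit direction of this altitude. The vector $(o,-o\cdot\varphi)$ has norm at most $\sqrt2$ and is orthogonal to $u$ and $u'$. Pairing it with $u_0(x)$ shows that $u_0(x)$ is at distance at least $0.24\varepsilon^2$ from their span. Since $\|u_0(z_q)-u\|\le\delta$, we get $\|\xi_\perp\|\ge0.2\,\omega\varepsilon^2$. Now apply (10).

(c) Let $\xi'$ be the frequency for $q'$. The expectation equals $\frac12e^{-\|\xi-\xi'\|^2/2}+\frac12e^{-\|\xi+\xi'\|^2/2}$. Separation gives $\|\xi-\xi'\|^2\ge\omega^2\varepsilon^2/2$, and the bias coordinate gives $\|\xi+\xi'\|^2\ge8\omega^2$. ∎

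*Proof of Theorem 1.* Choose

$$\omega^2=C\varepsilon^{-4}\log\frac{2NA}{\varepsilon\tau},\qquad\gamma=c_1\varepsilon^2\omega^{-2},\qquad\gamma_{q,x}=\Psi_{q,x}(u_0(z_q),u_0(x)).$$

The normalizers can be computed from (11). For large $C$ we have $e^{-\omega^2\varepsilon^4/50}\le\min\{1/N,\ \gamma\tau/(8A)\}$. By Lemma 2 with $\delta=0$, condition (5) holds and $\beta_{q,x}=\gamma/\gamma_{q,x}$ lies in $[-1,0)$. With these weights, (4) is $S/\gamma$ in regime (L).

Replace $u_T$ and $u_t$ by $u_0$ in $\bar S$. Each wedge indicator changes on a set of probability $O(\lambda R)$. By Cauchy–Schwarz, each $\Psi$ changes by $O(\sqrt{\lambda R})$. Hence $\bar S$ changes by $O(A\sqrt{\lambda R})$, which is at most $\gamma\tau/8$ because $\lambda$ is small.

After the replacement, the terms with $x'=x$ sum to exactly $\gamma\alpha(x)$. By Lemma 2(b), the others contribute at most $\gamma\tau/8$. Proposition 1 with $\zeta=\gamma\tau/4$ now gives

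$$\|\hat\alpha(x)-\alpha(x)\|_\infty\le\frac\tau2+\frac{C(R+s)}\gamma\sqrt{\frac\ell N}.$$

By (3), this is at most $\tau$. ∎

## 5 The Limits of the Channel

### 5.1 Noise queries and mismatched initializations

When the features are nearly orthogonal, the squared logarithm in (3) disappears. The adversary also no longer needs the exact initialization.

**Theorem 2 (Incoherent inputs and secret offsets).** *Fix $\rho\in(0,1]$ and $\eta>0$, and let all constants and polynomials depend on them. Let Assumption 1 hold, with $\lambda$ small and $d$ large (taking $\varepsilon=1$). Suppose that distinct inputs among the records, candidates and queries satisfy*

$$|\langle\phi_0(x),\phi_0(x')\rangle|\le\mu:=(N+A/\tau)^{-\eta}.$$

*If $N\ge C_{\rho,\eta}B^2\ell/\tau^2$, then with probability $0.99$ an explicit linear estimator satisfies $\|\hat\alpha(x)-\alpha(x)\|_\infty\le\tau$ for all $x\in\mathcal X$.*

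*Proof.* Fix an odd integer $k\ge3/\eta$. Since $N\ge C_{\rho,\eta}$, we may take $\mu$ smaller than any constant depending on $k$. Let $o_2=(\phi_0(x),0)$, and let $o_1$ be the normalized component of $(\phi_0(z_q),0)$ orthogonal to $o_2$. Use the Hermite test function

$$\psi_{q,x}(w)=\mathrm{He}_k(w\cdot o_1)\,\mathrm{He}_k(w\cdot o_2)/k!\,.$$

It has unit norm. The inner product of the tests for two different queries is at most $(2\mu)^k\le1/N$ in absolute value. Thus (5) holds.

Let $P_\nu(t_1,t_2)$ be the distribution function of two standard Gaussians with correlation $\nu$. Put $u=u_0(z_q)$ and $u'=u_0(x')$, so that $\nu=\langle u,u'\rangle=\frac12+O(\mu)$. We have $\mathbb E[\psi(w')\mid w]=\rho^{2k}\psi(w)$. Gaussian integration by parts therefore gives

$$\Psi_{q,x}(u,u')=\frac{\nu\rho^{2k}}{k!}\prod_{i=1,2}\big(\langle o_i,u\rangle\partial_1+\langle o_i,u'\rangle\partial_2\big)^k\,P_\nu(0,0).$$

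The function $P_\nu$ is smooth in all three variables near $\nu=1/2$. If $x'\ne x$, both coefficients for $i=2$ are $O(\mu)$, so $\Psi_{q,x}=O_k(\mu^k)$.

If $x'=x$, the differential operator is $2^{-k}\partial_1^k\partial_2^k+O_k(\mu)$. Since $k-1$ is even, Fourier inversion of the Gaussian density gives

$$\partial_1^k\partial_2^kP_{1/2}(0,0)=\frac1{4\pi^2}\int(\xi_1\xi_2)^{k-1}e^{-(\xi_1^2+\xi_1\xi_2+\xi_2^2)/2}\,d\xi>0.$$

Hence $\gamma_{q,x}:=\Psi_{q,x}(u_0(z_q),u_0(x))$ is at least a constant $\gamma=\gamma(k,\rho)\in(0,1]$.

Take $\beta_{q,x}=\gamma/\gamma_{q,x}$ and $\hat\alpha=S/\gamma$. The other records contribute $O_k(A\mu^k)=O_k(\tau/N^2)\le\gamma\tau/8$ to $\bar S$. Feature movement contributes at most $\gamma\tau/8$, as in the proof of Theorem 1. Proposition 1 with $\zeta=\gamma\tau/4$ completes the proof. ∎

For example, take one hidden layer, with $\phi(x)=x/\|x\|$, and Gaussian noise queries. Suppose that the records and candidates have coherence at most $r^{-1/4}$, and that $n$, $N$, $A/\tau$ and $|\mathcal X|$ are polynomial in $r$. Then the incoherence hypothesis holds with probability tending to one.

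### 5.2 No attack does better

Let $I$ be the mutual information, in bits, between the private data and the answers, given the initialization. The next result applies standard inequalities [8] and holds for any training algorithm.

**Proposition 2 (Lower bound).**

*(a) If each answer has $k$ bits, then $I\le Nk$, even for adaptive queries.*

*(b) Suppose the queries are fixed, the $e_q$ are independent $\mathcal N(0,\lambda^2s^2)$ noise, and $\mathbb E(g(z_q;\theta_T)-g(z_q;\theta_0))^2\le\lambda^2R^2$. Then $I\le\frac N2\log_2(1+R^2/s^2)$.*

*(c) Recovering a uniformly random $n$-subset of $\mathcal X$ with probability $1/2$ requires $I\ge\frac n2\log_2(|\mathcal X|/n)-1$.*

*(d) If $n$ candidates are included by independent fair coins, every membership attack has average accuracy at most $\frac12+\sqrt{I/(2n)}$.*

*Proof.* Part (a) bounds the entropy of the answers. Part (b) is the capacity of the Gaussian channel. Part (c) is Fano's inequality together with $\binom{|\mathcal X|}n\ge(|\mathcal X|/n)^n$. For (d), let $I_i$ be the information about coin $i$. Independence gives $\sum_iI_i\le I$. Pinsker's inequality bounds the accuracy on coin $i$ by $\frac12+\sqrt{I_i/2}$, and concavity of the square root finishes the proof. ∎

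The bounds meet in a simple case. Take a random $n$-subset of an incoherent universe with $|\mathcal X|\ge n^2$. Train for one step with a frozen backbone and independent random signs $\alpha(x)=\pm1$. Then $A=n$ and $\mathbb E\|W(1)-W(0)\|_F^2=\lambda^2dn/2$, so $R^2=O(n)$ with probability $0.99$.

For any Gaussian noise level $s\ge\sqrt n$, Theorem 2 with $\rho=1$ and $\tau=1/3$ recovers the dataset from $O(s^2\log|\mathcal X|)$ answers. Parts (b) and (c) show that $\Omega(s^2\log|\mathcal X|)$ are necessary. When the noise is as large as the change caused by training, the budget is $\Theta(n\log|\mathcal X|)$.

### 5.3 Beyond the lazy regime

With a frozen head, a unit's displacement is at most proportional to its head weight. Units with tiny head weights therefore remain lazy however far the others move. The public initialization tells the adversary which units these are.

**Theorem 3 (Feature learning).** *Let $c=\rho=1$, let the head be frozen, and let $\lambda\in(0,1]$ be arbitrary. Suppose that Assumptions 1 and 2 hold, that $d$ is large, and that the features of the records and queries move by at most $\varepsilon^2/100$. Suppose also that every nonzero $\alpha_t(x)$ has the sign of the label of $x$, as it does for the logistic and hinge losses. If*

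$$N\ge C_\varepsilon\big(A^9(R+s)^2\tau^{-8}\ell\big)^2,$$

*then with probability $0.99$ a linear score rejects every non-member in $\mathcal X$ and returns the label of every record in $\mathcal X$ with $|\alpha(x)|\ge\tau$.*

*Proof.* Use regime (F) with the tests (9), weights $\beta_{q,x}=-1$, and $\omega^2=50\varepsilon^{-4}\log N$. Apply Lemma 2 with $\delta=\varepsilon^2/100$. The bounds in parts (b) and (c) equal $1/N$, so (5) holds. Since $N\ge C_\varepsilon$, part (a) gives, for a record $x$ and all $t$,

$$-\Psi_{q,x}(u_T(z_q),u_t(x))\ge c_1\varepsilon^2\omega^{-2}N^{-1/200}\ge\gamma:=N^{-1/100}.$$

Put $\zeta=\gamma\tau/8$, and note that $A/N\le\zeta$. A non-member then has $|\bar S(x)|\le\zeta$. For a record with label $y\in\{\pm1\}$ and $|\alpha(x)|\ge\tau$, the record's own terms all have the same sign, so $y\bar S(x)\ge7\zeta$.

In regime (F), $1/v\le CA^{9/2}\zeta^{-3}$. The last term of Proposition 1 is therefore at most $\zeta$ once

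$$N\ge CA^9(R+s)^2\tau^{-8}\ell\,N^{0.08},$$

which the hypothesis ensures. Thus $|S-\bar S|\le2\zeta$. Report $\operatorname{sign}S(x)$ when $|S(x)|>4\zeta$, and reject otherwise. ∎

In the mean-field scaling $\lambda=1$, one may take $R=2A$ with high probability. The budget is then polynomial in $A/\tau$ and $\ell$, even under logit noise of unit size.

## 6 Defenses

**Filtering queries.** Theorem 1 lets the provider choose the queries. Refusing noise, or answering only on a harmless topic, leaves the attack intact as long as the permitted inputs have separated features. A published distillation set is already a sufficient transcript. So is any student that reproduces its training answers on known queries.

**Output perturbation.** Any perturbation independent of the auxiliary head enters only through $s$, even if it is biased or depends on the private data. Noise as large as the bound $\lambda R$ on the effect of training costs the adversary a constant factor.

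**Secret offsets.** In Theorem 2, an offset replaces $s$ by $s+1/\lambda$, which is the cost of unit logit noise. In the example of §5.2, an offset with any fixed $\rho>0$ therefore protects no better than unit logit noise, up to a factor depending on $\rho$ and $\eta$. The factor grows as $\rho\to0$, and our attack does not apply to a fully independent initialization.

**Query caps.** By Proposition 2(d), releasing $o(n)$ bits in total protects the average record. By Theorem 1, a cap of $n$ times a polylogarithm can already be too generous. Differential privacy continues to bound every attack considered here.

## 7 Discussion

**Why the parameter count misleads.** A student needs about $p$ constraints to pin down a general displacement. A privacy attack asks for a single linear functional per record. Each answer gives a nearly unbiased estimate of that functional, with variance of order $R^2$ up to logarithms. This variance reflects how much training changed the model and does not grow with its size.

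**Practical implications.** A distilled student that scores at chance is no evidence that its training transcript is safe. The decoder (4) offers a direct audit: it needs only the base model's pre-activations and heads, and involves no optimization.

**Limitations.** The last hidden layer must be Gaussian when private training starts and polynomially wide, and we did not optimize the polynomials. Near-duplicate features raise the cost through $\varepsilon$. The near-optimal budget is proved only for small $\lambda$, where the logit changes little and must be released with matching precision. Under feature learning we obtain a polynomial budget, for a frozen binary head and limited backbone drift. Without prefix structure, our decoder must enumerate its candidates. We do not treat sampled tokens or adaptive optimizers in the last hidden layer, and we report no experiments.

## 8 Conclusion

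For the networks studied here, a public initialization turns each value of an untrained logit into a measurement of the private training set. In the lazy regime, the number of measurements needed matches the information in that set up to logarithms, for any separated queries. The same measurements yield private text verbatim in polynomial time. A provider should therefore compare its query volume with the size of its data, however large its model is.
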